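\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The exact rate-distortion function of LDGM codes\\ at low distortion, for every check degree $k\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distortion of a check-regular low-density generator matrix (LDGM) code on the binary symmetric source is the optimum of random MAX-$k$-XORSAT. For every check degree $k\ge3$, we determine its limit exactly on an interval of rates immediately below the rate at which it vanishes. The interval depends on $k$, and we do not compute its length. The limit is the value predicted by the cavity method with one step of replica symmetry breaking. The result covers $k=3$ and all odd degrees, and it gives the sharp first-order gap to the Shannon bound as the distortion tends to zero. The proof is a second moment argument for locally optimal error patterns. A fractional matching in the code graph controls its exponent, so no large-degree approximation is needed.
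\end{abstract}

\section{Introduction}

An LDGM code describes a source word by information bits whose sparse parities agree with as much of the word as possible. When each parity involves $k$ random bits, optimal encoding is the random MAX-$k$-XORSAT problem, also known as the ground state problem of the diluted $k$-spin model. Martinian and Wainwright~\cite{MW} bounded the resulting rate-distortion function from above by the second moment method. They pointed out that their bound is not sharp, and that the statistical physics analysis had been justified only at zero distortion. There the answer is the XORSAT threshold~\cite{DM,Cuckoo,PS}. Lower bounds at positive distortion followed in~\cite{DWR,KU}, but they do not meet the upper bound.

The cavity method with one step of replica symmetry breaking (1RSB) predicts an exact value~\cite{FLRZ,MP,CM}. The prediction is expected to hold at low distortion and to fail at sufficiently low rate~\cite{MRT}. For even $k$, interpolation shows that it is a lower bound~\cite{FL,PT}, and there are variational formulas over much larger classes of order parameters~\cite{Pan}. The limit of vanishing rate is governed by the dense spin glass~\cite{Sen}. Proofs of 1RSB formulas for related sparse problems, such as~\cite{DSS}, take the degree large. We know of no earlier proof of the prediction at positive distortion for any explicitly given degree.

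In this paper, we prove the prediction for every $k\ge3$, on an interval of positive distortions adjacent to zero. Section~\ref{results} states the formula and a corollary. Section~\ref{local} counts the error patterns that no local change can improve, which gives the converse. Section~\ref{second} shows that these patterns cover the source space as efficiently as their number allows. The difficulty is that the patterns depend on the code graph, so a distant pair of them might differ by a codeword unusually often. We show that such a codeword either lies near one of subexponentially many words, or is almost unpredictable from local information. In the second case its probability can be bounded with the exact exponent. Section~\ref{discussion} discusses the limits of the argument.

Several tools are borrowed. Counting one representative per cluster is central to~\cite{DSS}. The exchange in Lemma~\ref{decay} is a form of disagreement percolation~\cite{vdB}. Lemma~\ref{moment} is a count in a colored configuration model~\cite{BC}, of the kind behind the entropy inequalities of~\cite{Bowen,BS}. The link between XORSAT and matchings comes from~\cite{Cuckoo}. Concentration is used to finish the second moment argument as in~\cite{MW}.

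\medskip\noindent{\bf Notation:} Binary vectors are identified with sets, and $|\cdot|$ is Hamming weight. Entropies are in nats, $H(t)$ is the binary entropy, and $\KL$ is relative entropy. We write $t_\pm=\max(\pm t,0)$, and ``whp'' for ``with probability tending to one.'' Constants $C$ depend only on $k$.

\section{The check-regular ensemble at low distortion}\label{results}

We first recall the ensemble and its core, and then state the results.

\subsection{The ensemble and its core}

Fix $k\ge3$. Each of $n$ checks chooses $k$ of the $m$ information bits, independently and uniformly. This defines a generator matrix $G\in\mathbb F_2^{m\times n}$ of nominal rate $m/n$. For a uniform source word $y$, the optimal distortion is
\[
D_n=\frac1n\min_z|y+zG|.
\]
Requiring the $k$ choices to be distinct changes $O(1)$ checks on average, and affects none of the results.

It is convenient to parametrize the rate by $\mu>0$. Put
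\begin{gather*}
R=\frac{k(1-e^{-\mu})^{k-1}}{\mu},\qquad \beta=(1-e^{-\mu})^k,\qquad \rho=\frac{k(e^\mu-1-\mu)}{\mu(e^\mu-1)},\\
p_d=\frac{\mu^d}{d!\,(e^\mu-1-\mu)}\ \ (d\ge2),\qquad q_d=\frac{\mu^d}{d!\,(e^\mu-1)}\ \ (d\ge1).
\end{gather*}
Note that $\rho\,d\,p_d=kq_{d-1}$. The function $\rho$ decreases from $k/2$ to $0$. Let $\mu_k$ solve $\rho=1$, and let $R_k=R(\mu_k)$. Then $1/R_k$ is the XORSAT threshold. Also put
\[
\kappa=(k-1)q_1,\qquad \gamma=1-\tfrac k2q_1,\qquad \Gamma=(1-\rho)\ln2 .
\]
At $\mu_k$, the inequality $\kappa<1$ rearranges to $\mu<2\sinh(\mu/2)$. Hence $\kappa<1$ and $\gamma>0$ for all $\mu\ge\mu_k$, and $R$ is decreasing there. We always take $\mu\in[\mu_k,\mu_k+1]$.

Repeatedly delete each bit of degree at most one, together with its check. The deleted checks can always be satisfied. So $nD_n$ equals the least number of violated checks in what remains, which is called the \emph{core}. Its structure is well known~\cite{Molloy,CW}.

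\begin{lemma}\label{core}
Suppose $m/n\to R(\mu)$. Whp the core has $N=(\beta+o(1))n$ checks and $M=(\rho+o(1))N$ bits, and its bit degrees have limiting law $(p_d)$ and bounded second moment. Given these degrees, the core is a uniform pairing of the half-edges at bits with the $kN$ half-edges at checks.
\end{lemma}

Consequently, the neighborhood of a random check converges to a random tree $T$. Its root check $o$ has $k$ bits, each bit has $d\sim(q_d)$ further checks, and each of those has $k-1$ further bits. We measure depth in generations of bits.

\subsection{Theoretical results}

Fix $\lambda\in(0,1)$. Given $\eta=(\eta_1,\dots,\eta_d)\in[0,1]^d$, take independent \emph{warnings}, the $i$th being $+1$ or $-1$ with probability $\eta_i/2$ each, and $0$ otherwise. Let $n_+$ and $n_-$ count the two signs, let $n_*=\min(n_+,n_-)$, and define
\[
A(\eta)=\E\lambda^{n_*},\qquad f(\eta)=\frac{\E[\lambda^{n_*}\mathbf 1\{n_+\ne n_-\}]}{A(\eta)} .
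\]
Let $\nu_0$ be the point mass at $1$. Let $\nu_{r+1}$ be the law of $f(\eta_1,\dots,\eta_d)$, where $d\sim(q_d)$ and each $\eta_i$ is a product of $k-1$ samples from $\nu_r$, all independent. This is the survey propagation recursion. If $\nu_r$ converges to $\nu$, set
\begin{equation}\label{Phi}
\Phi(\lambda)=\rho\,\E\ln A(\eta_1,\dots,\eta_d)-(k-1)\,\E\ln\Big(1-\frac{1-\lambda}2X\Big).
\end{equation}
Here $d\sim(p_d)$, each $\eta_i$ is a product of $k-1$ independent samples from $\nu$, and $X$ is a product of $k$ such samples.

\begin{theorem}\label{main}
For every $k\ge3$ there are $\lambda_0\in(0,1)$ and $\mu_k^+>\mu_k$ such that the following holds for $\mu\in(\mu_k,\mu_k^+)$. The laws $\nu_r$ converge for every $\lambda\le\lambda_0$. If $m/n\to R(\mu)$, then $D_n$ converges in probability to
\begin{equation}\label{formula}
D=\beta\max_{0<\lambda\le\lambda_0}\frac{\Phi(\lambda)}{\ln\lambda}>0 .
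\end{equation}
Moreover, $\operatorname{rank}(G)/n$ converges in probability to $R_{\rm true}=1-\beta(1-\rho)$.
\end{theorem}

Equation~\eqref{formula} is the zero-temperature 1RSB formula, written on the core, with Parisi parameter $\ln(1/\lambda)$. The rank statement is known~\cite{ACGM} and drops out of our proof. We include it because the nominal rate counts isolated and redundant bits, and exceeds one near $R_k$, whereas $R_{\rm true}<1$.

\begin{corollary}\label{cor}
Fix $k\ge3$, and evaluate $\beta$ and $\gamma$ at $\mu_k$. As $R\uparrow R_k$,
\[
D\log_2\frac1D\sim\beta\Big(1-\frac R{R_k}\Big),\qquad
R_{\rm true}=1-\frac{H(D)}{\ln2}+D\log_2\frac1{\beta\gamma}+o(D).
\]
\end{corollary}

For example, $k=3$ gives $\mu_3\approx2.149$, $\beta\approx0.689$ and $\gamma\approx0.575$. The true rate then exceeds the Shannon bound by about $1.34D$ bits, to first order in $D$.

\section{Locally optimal error patterns}\label{local}

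From now on $G$ denotes the core, or its matrix. For a set $U$ of bits, let $\Nb(U)$ be the adjacent checks. Let $\partial U$ be the checks joined to $U$ by an odd number of edges, and let $\ell(U)$ count those joined by exactly one. Two bits are adjacent if they share a check.

Give the checks independent uniform labels $\xi_a\in[0,1]$. Order the \emph{patterns}, meaning sets $e$ of checks, lexicographically by $(|e|,\sum_{a\in e}\xi_a)$. Say that $U$ \emph{improves} $e$ if $e+\partial U$ strictly precedes $e$. Given a family of connected sets $U$, call $e$ \emph{admissible} if no member improves it. The \emph{Gibbs law} weights admissible patterns by $\lambda^{|e|}$.

Subsets of admissible patterns are admissible. The Gibbs law is therefore stochastically dominated by independent Bernoulli($\lambda$) variables.

\subsection{Decay of correlations}

Given $c>0$ and a set $\omega$ of checks, call a finite connected set $W$ of bits \emph{weak} if
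\[
\ell(W)\le4|\omega\cap\Nb(W)|+c|W|+1 .
\]

\begin{lemma}\label{weak}
There are $c,\lambda_1\in(0,\frac12)$ and $x>1$, depending only on $k$, with the following property. If $\omega$ contains each check of $T$ independently with probability $2\lambda_1$, then
\[
\E\sum_{W\text{ weak},\ o\in\Nb(W)}x^{|W|+\ell(W)}\le C .
\]
\end{lemma}

\begin{proof}
Choose $x>1$ with $x^3\kappa<1$ at $\mu_k$. For a bit $v$, consider the connected sets $W\ni v$ in the first $r$ generations starting from $v$. Let $s_r$ be the expected sum of $x^{3|W|}\vartheta^{\ell(W)}$ over these sets, not counting the parent check of $v$. Then $s_0=0$ and
\[
s_{r+1}=x^3\sum_dq_d\big(\vartheta+(1+s_r)^{k-1}-1\big)^d .
\]
For $\vartheta=0$ this map has slope $x^3\kappa<1$ at the origin. So for some small $\vartheta>0$ it preserves a bounded interval containing zero. Thus $\E\sum_{W:\,o\in\Nb(W)}x^{3|W|}\vartheta^{\ell(W)}\le C$.

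Choose $t>1$ with $x^2t^{-1/4}\le\vartheta$, and then $c,\lambda_1$ with $t^{c/4}\le x$ and $1+2\lambda_1t\le x$. On a tree, $|\Nb(W)|\le|W|+\ell(W)$. Markov's inequality for $t^{|\omega\cap\Nb(W)|}$ gives
\[
\Prob[W\text{ weak}\mid T]\le t^{(1+c|W|-\ell(W))/4}x^{|W|+\ell(W)} .
\]
Multiply by $x^{|W|+\ell(W)}$ and sum.
\end{proof}

We fix these constants and assume $\lambda\le\lambda_1$. Call a connected set \emph{$r$-near} a check $a$ if it has fewer than $r$ bits, all within $r$ generations of $a$.

\begin{lemma}\label{decay}
Suppose that two Gibbs laws with the same $\lambda$ both include every set $r$-near $a$ in their families, and impose the same constraint for it. Then their marginals at $a$ differ by at most the probability, for $\omega$ as in Lemma~\ref{weak}, that $a\in\Nb(W)$ for some weak $W$ with $|W|\ge r$. If all members of both families have at most $s$ bits, $W$ can be taken within $r+s$ generations of $a$. For the joint law at several checks, the bounds add.
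\end{lemma}

\begin{proof}
Draw $e,e'$ independently from the two laws. The set $\omega=e\cup e'$ is dominated by the product law of Lemma~\ref{weak}. Call a member $U$ of either family \emph{active} if at least half of $\partial U$ lies in $\omega$. Only active sets can improve a subset of $\omega$. A \emph{chain} is a sequence of active sets $U_i$, with $a\in\partial U_1$, in which consecutive sets $\partial U_i$ share an element of $\omega$.

If all sets on all chains are $r$-near, exchange $e$ and $e'$ at $a$ and on all these $\partial U_i$. This preserves $\omega$, admissibility and $|e|+|e'|$. So this case contributes equally to both marginals.

Otherwise, take a shortest chain ending in a set that is not $r$-near. Its union $W$ is connected and has at least $r$ bits. By minimality, each element of $\omega$ lies in at most two of the $\partial U_i$. Hence
\[
\ell(W)\le\sum_i|\partial U_i|\le4|\omega\cap\Nb(W)| .
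\]
For several checks, exchange on all their chains at once.
\end{proof}

A \emph{branch} of $T$ consists of a bit and its descendants. Removing the parent check changes $\ell(W)$ by at most one, so Lemma~\ref{decay} applies to branches too.

\subsection{Evaluation on the tree}

Center $T$ at a check or at a bit, or take a branch. Keep the first $r$ generations of bits free, keep their adjacent checks, and fix all other bits to zero. The \emph{wired law} is the Gibbs law for the family of all connected sets of free bits.

\begin{lemma}\label{tree}
For $\lambda\le\lambda_1$, the laws $\nu_r$ converge. The expected wired probability that $o\in e$ converges, uniformly in $\lambda$, to a continuous function $w(\lambda)$. As $\lambda\to0$, we have $w(\lambda)=(\gamma+o(1))\lambda$ uniformly in $\mu$. Finally,
\begin{equation}\label{pressure}
\phi(\lambda):=\int_0^\lambda w(t)\frac{dt}t=\Gamma+\Phi(\lambda).
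\end{equation}
\end{lemma}

\begin{proof}
Lemmas~\ref{weak} and~\ref{decay} give the uniform convergence, and hence the continuity of $w$.

\emph{Surveys.} Each coset of the wired code contains exactly one admissible pattern, and that pattern has minimum weight. So we can sample $e$ by drawing a source word $y$ with weight $\lambda^{\mathrm{cost}(y)}$ and taking the admissible pattern in its coset. Here $\mathrm{cost}(y)$ is the least number of violated checks.

Cut an edge $(a,v)$. Let $\Delta_{v\to a}$ be the optimal cost on the side of $v$ when $z_v=1$, minus that when $z_v=0$. Define $u_{a\to v}$ in the same way on the side of $a$. Then $\Delta_{v\to a}$ is the sum of the other warnings $u_{a'\to v}$. The warning $u_{a\to v}$ is zero if another bit of $a$ has $\Delta=0$. Otherwise it is $\pm1$, with a fair sign because of $y_a$. Joining branches at a bit adds $n_*$ to the cost. By induction, the wired probability $\zeta_r$ that $\Delta\ne0$ on a given branch obeys the recursion defined by $f$. Thus $\zeta_r$ has law $\nu_r$.

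\emph{Convergence.} Take $y=e$, so that $z=0$ is optimal. Then $\Delta=0$ at the top bit $v$ of a branch exactly when some connected $U\ni v$ has half of $\partial U$ in $e$. Such a set is weak for $e$. Up to an event of probability $Cx^{-L}$, this condition therefore depends only on the first $L$ generations. By Lemma~\ref{decay}, $\zeta_r$ converges in mean to a limit $\zeta$. A set $U$ with fewer than $L$ bits needs an element of $e$ near $v$, so $\E(1-\zeta)\to0$ as $\lambda\to0$, uniformly in $\mu$.

Likewise, $u_{a\to v}=-1$ exactly when some connected $U\ni v$ lowers the cost on the side of $a$. Such a set is weak once $c|U|\ge\deg v$. So the probability of this event has a limit, and the limit is the same whether we center at $a$ or at $v$.

\emph{Mean weight.} Let $J$ be the total optimal cost minus the optimal costs of the $k$ branches at $o$. Since $z=0$ is optimal,
\[
J=e_o+\sum_{v\sim o}(\Delta_{v\to o})_-,\qquad J=(\Delta_{v\to o})_-+(u_{o\to v})_-\quad\text{for each }v\sim o .
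\]
It follows that $e_o=\sum_v(u_{o\to v})_--(k-1)J$. At any bit, optimality of $z=0$ means that the number of negative warnings is $n_*$. Counting edges from their two ends gives
\begin{equation}\label{w}
w(\lambda)=\rho\,\E\frac{\lambda\,\partial_\lambda A(\eta)}{A(\eta)}-(k-1)\,\E\frac{\lambda X}{2-(1-\lambda)X},
\end{equation}
where $\partial_\lambda$ holds $\eta$ fixed.

As $\lambda\to0$, all $\eta_i$ tend to one. Hence $A\to2^{1-d}$, and $\partial_\lambda A/A$ tends to $d$ if $d\ge3$ and to $1$ if $d=2$. Since $A\ge2^{-d}$, dominated convergence gives
\[
w(\lambda)/\lambda\to k-\rho p_2-(k-1)=\gamma,\qquad \Phi(\lambda)\to-\Gamma .
\]

\emph{Integration.} On a given branch, $d\zeta_r/d\ln\lambda$ is the covariance of $\mathbf 1\{\Delta\ne0\}$ with $|e|$. Take two independent samples, and consider the chains whose first set contains $v$. Exchanging the samples off the boundaries of these chains preserves their law and both indicators. So only those boundaries contribute to the covariance. They are covered by the sets $\Nb(W)$ with $W\ni v$ weak. By Lemma~\ref{weak}, $\zeta_r$ is Lipschitz in $\ln\lambda$ with an integrable constant independent of $r$. The same holds for $\zeta$, and we may differentiate~\eqref{Phi} almost everywhere.

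Put $t=(1-\lambda)/2$. A new warning raises $n_*$ exactly when it opposes a strict majority, so
\[
A(\eta_1,\dots,\eta_d)=A(\eta_2,\dots,\eta_d)\big(1-t\eta_1f(\eta_2,\dots,\eta_d)\big).
\]
Using $\rho\,d\,p_d=kq_{d-1}$ and symmetry, the variation of the surveys contributes $(k-1)\E[-tX'/(1-tX)]$ to the derivative of the first term of~\eqref{Phi}. This cancels their contribution to the second term. What remains is $\lambda\Phi'(\lambda)=w(\lambda)$, by~\eqref{w}. This proves~\eqref{pressure}.
\end{proof}

\subsection{The converse}

On a finite graph, use the family of connected sets with at most $s$ bits, and round the labels to multiples of $1/K$. Let $Z_G(\lambda)$ be the sum of $\lambda^{|e|}$ over admissible patterns.

\begin{lemma}\label{count}
Given $\tau>0$, take $s$ large and then $K$ large. There is a radius with the following property. For every sequence of graphs whose labelled neighborhoods of that radius converge in distribution to those of $T$,
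\[
\limsup\big|N^{-1}\ln Z_G(\lambda)-\phi(\lambda)\big|\le\tau\qquad(0<\lambda\le\lambda_1).
\]
\end{lemma}

\begin{proof}
Fix a large $r$, and compare the Gibbs law at a random check with the wired law of depth $r$. For $s$ and $K$ large, with probability close to one the wired system has at most $s$ bits and rounding alters none of its comparisons. Lemmas~\ref{weak}--\ref{tree} then show that the Gibbs mean of $|e|/N$ is as close to $w(\lambda)$ as we wish, uniformly in $\lambda$. This uses only neighborhoods of $r+s+1$ generations. Now integrate against $d\lambda/\lambda$. Both means are at most $\lambda$, which controls the integral near zero.
\end{proof}

Every coset has an admissible pattern of minimum weight. So whp the fraction of source words within distance $uN$ of the core code is at most
\[
2^{M-N}Z_G(\lambda)\lambda^{-uN}\le\exp\{N(\Phi(\lambda)-u\ln\lambda+2\tau)\}.
\]
Since $\tau$ is arbitrary, for each $\lambda\le\lambda_1$ we have whp
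\begin{equation}\label{converse}
D_n\ge\beta\,\Phi(\lambda)/\ln\lambda-o(1).
\end{equation}

\section{A matching second moment bound}\label{second}

We now count the solutions of $zG=e+e'$ in which $e$ and $e'$ are admissible. Throughout, we condition on a typical degree sequence and on typical rounded labels. Since the degrees have bounded second moment, any $tN$ nodes meet at most $C\sqrt t\,N$ edges.

\subsection{Expansion and nearby solutions}

\begin{lemma}\label{graph}
There is $a_0\in(0,1)$, depending only on $k$, such that (a)--(c) hold whp.
\begin{itemize}
\item[(a)] If $|U|\le a_0N$ and $d_a$ counts the edges from a check $a$ to $U$, then $\sum_a(d_a-1)_+\le(1+c/8)|U|$.
\item[(b)] Any $j\le a_0N$ checks have at least $3j/2$ neighbors.
\item[(c)] For each fixed $t>0$ there is $t'>0$, depending only on $t$ and $k$, such that every $U$ carrying a fraction in $[t,1-t]$ of the edges has at least $t'N$ checks adjacent to both $U$ and its complement.
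\end{itemize}
Moreover, with probability at least $1-4^{-N}$ the graph is \emph{tree-like}: all but $o(N)$ nodes have acyclic neighborhoods, of a radius that tends to infinity.
\end{lemma}

\begin{proof}
In the original ensemble, the expected number of sets of $j$ nodes spanning more than $(1+c/24)j$ edges is at most
\[
\binom{n+m}j2^{kj}(j/m)^{(1+c/24)j}\le\big(C(j/m)^{c/24}\big)^j .
\]
So whp there are none up to a small linear size. For (a), apply this to $U$ together with the checks having $d_a\ge2$. There are fewer than $2|U|$ such checks, since $2|U|$ of them would already span too many edges. For (b), apply it to the checks and their neighbors.

For (c), note that $\prod_v(1+u^{\deg v})\le(1+u^2)^{kN/2}$ for $u>0$, because all degrees are at least two. So at most $e^{kNH(\alpha)/2}$ sets $U$ carry $\alpha kN$ edges. The partners of these half-edges form a uniform set among $\binom{kN}{\alpha kN}$ choices. At most $e^{N(H(\alpha)+t'')}$ choices split fewer than $t'N$ checks, where $t''\to0$ with $t'$. The total exponent $(1-k/2)H(\alpha)+t''$ is negative for small $t'$.

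Finally, the expected number of families of $j$ disjoint cycles of length at most $L$ is at most $C_L^j/j!$, provided they use at most half the edges. This is superexponentially small for $j=tN$, for any small fixed $t$. Outside this event, $LtN$ nodes meet all such cycles. Let $t\to0$ and $L\to\infty$ slowly.
\end{proof}

\begin{lemma}\label{near}
Given $\tau>0$, take $s$ large and then $K$ large. Whp, patterns $e$ of total Gibbs probability at least $3/4$ have the following property. If $|U|\le a_0N$ and $e+\partial U$ is admissible with the same weight as $e$, then $|U|\le2\tau N$.
\end{lemma}

\begin{proof}
Fix $L\ge8/c$. Call a bit \emph{exceptional} if it lies in a connected set that is weak for $e$, has at least $L$ bits, and has diameter at most $3L$. By Lemma~\ref{weak} and local convergence, the Gibbs mean of the number of exceptional bits is at most $(Cx^{-L}+o(1))N$. Choose $L$ so large that, with Gibbs probability at least $3/4$, their total degree is at most $c\tau N/10$. Take such a pattern $e$, and take $s\ge L$.

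The components of $U$ have disjoint neighborhoods. A component with at most $s$ bits improves neither $e$ nor $e+\partial U$. So flipping it changes neither the weight nor the rounded label sum. For large $K$, at most $\tau N$ bits lie in sets that allow such a tie. Discard these components. The remaining $U$ still satisfies
\[
\ell(U)\le|\partial U|=2|e\cap\partial U| .
\]

Take a maximal family of disjoint connected $L$-sets in $U$, and attach each leftover component to an adjacent member. This partitions $U$ into connected pieces $W_i$, each with at least $L$ bits and diameter at most $3L$. Let $t_a$ count the pieces adjacent to $a$. Since the pieces are connected,
\[
\sum_a(d_a-1)_+\ge\sum_a(t_a-1)_++\sum_i(|W_i|-1).
\]
Lemma~\ref{graph}(a) now gives $\sum_a(t_a-1)_+\le c|U|/4$. Hence $\sum_i\ell(W_i)\le\ell(U)+c|U|/2$. On the other hand, weak pieces consist of exceptional bits, so
\[
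\sum_i\ell(W_i)\ge4|e\cap\Nb(U)|+c|U|-c\tau N/2 .
\]
Together these bounds give $|U|\le\tau N$.
\end{proof}

\subsection{Conditioning on local information}

Let $\chi_0$ color each edge by its position in its check and by the rounded label of that check. Given a coloring $\chi$, let $\chi^V$ append to each edge the multiset of colors at its bit. Let $\chi^A$ append the tuple of colors at its check. Define $\chi_1,\chi_2,\dots$ by alternating these two operations. Fix a depth $r_1$, to be chosen in Lemma~\ref{matching}. For a pair of patterns $e,e'$ and $r\ge r_1$, define $\chi_r^{e,e'}$ by appending $(e_a,e'_a)$ at depth $r_1$ and then continuing in the same way.

Each of these colorings has the following property: re-pairing half-edges of equal color leaves the color of every half-edge unchanged. This is clear for $\chi_0$. It persists under refinement, because the lists at every node are unchanged and a new partner carries the same list as the old one. The pairings therefore split into \emph{classes}, and within a class the pairing is uniform on each color.

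At any fixed depth there are $o(N)$ colors. Indeed, all but an arbitrarily small fraction of the edges see only bounded degrees within that depth.

Given $z$, put $\sigma_v=(-1)^{z_v}$, and view $\sigma$ as a function of a uniformly random edge. Define
\[
B=\E[\sigma\mid\chi],\qquad b=\E[\sigma\mid\chi^V],\qquad \hat b=\E[\sigma\mid\chi^A],\qquad Q(\chi,z)=\|B\|^2,
\]
where $\|\cdot\|$ is the $L^2$ norm over edges. The value of $b$ depends only on the bit $v$, and we write it as $b_v$. Let $\pi_a$ be the empirical law of the $k$ signs over the checks with the same color tuple as $a$. Its coordinates have means $\hat b_j$, where $j\in a$ ranges over the edges of $a$. We identify a mean in $[-1,1]$ with the law of a sign, whose entropy is $h(b)=H((1+b)/2)$. Set
\[
\Lambda(\chi,z)=\sum_vh(b_v)-\sum_a\KL\Big(\pi_a\,\Big\|\,\bigotimes_{j\in a}B_j\Big).
\]

\begin{lemma}\label{moment}
At fixed depth, conditionally on any class, the expected number of $z$ with $\Lambda(\chi,z)\le-t$ is at most $e^{-t+o(N)}$. The error term is uniform in the class and in $e,e'$.
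\end{lemma}

\begin{proof}
There are $e^{o(N)}$ possible profiles $(b,\pi)$, and at most $\exp\sum_vh(b_v)$ words with a given $b$. For a fixed word, the signs arriving on each color are arranged uniformly. This is the law of independent signs with means $B_j$, conditioned on an event of probability $e^{-o(N)}$. For independent signs, the method of types bounds the probability of $\pi$ by $\exp\{-\sum_a\KL(\pi_a\|\bigotimes_jB_j)\}$.
\end{proof}

We will bound $\Lambda$ with one elementary inequality. Write $\mathcal C_a=\KL(\pi_a\|\bigotimes_j\hat b_j)$, so that
\[
\KL\Big(\pi_a\,\Big\|\,\bigotimes_jB_j\Big)=\mathcal C_a+\sum_j\KL(\hat b_j\|B_j).
\]
Let $t_a$ be the $\pi_a$-probability that the product of the signs is $-1$, and put $\tilde b_j=\prod_{i\in a\setminus j}\hat b_i$. Then for each $j\in a$,
\begin{equation}\label{check}
\mathcal C_a\ge h(\hat b_j)-H(t_a)+\big(\tfrac12(\hat b_j-\tilde b_j)^2-4t_a\big)_+ .
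\end{equation}
To see this, note that the $j$th sign is determined by the others and by the product. So $\mathcal C_a-h(\hat b_j)+H(t_a)$ is at least the relative entropy of the other $k-1$ signs from the product of their marginals. The product of those signs has mean within $2t_a$ of $\hat b_j$. Pinsker's inequality now gives~\eqref{check}.

\subsection{A fractional matching}

We want to average~\eqref{check} over $j$ so that the terms $h(\hat b_j)$ cancel the entropy of the bits. The next lemma supplies the weights.

\begin{lemma}\label{matching}
Let $\epsilon$ be small, let $\mu\le\mu_k+\epsilon^2$, and put $r_1=2\lceil\epsilon^{-4}\rceil$. Whp there are edge weights $\theta_j\in[\epsilon/k,1-\epsilon/k]$, constant on the colors of $\chi_{r_1}$, such that
\begin{equation}\label{balance}
\sum_a\Big|1-\sum_{j\in a}\theta_j\Big|+\sum_v\Big|1-\sum_{j\text{ at }v}\theta_j\Big|\le C\epsilon^2N .
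\end{equation}
\end{lemma}

\begin{proof}
We use the following theorem of Bordenave, Lelarge and Salez~\cite{BLS}. Suppose that bipartite graphs converge locally to a two-type Galton--Watson tree, whose check and bit degrees have generating functions $P_1$ and $P_2$ and finite means. Then the fraction of checks missed by a maximum matching tends to $\max_{t\in[0,1]}F(t)$, where
\[
F(t)=P_1(\psi(t))-\frac{P_1'(1)}{P_2'(1)}\big(1-P_2(1-t)-tP_2'(1-t)\big),\qquad \psi(t)=1-\frac{P_2'(1-t)}{P_2'(1)} .
\]

Independently with probability $\epsilon$, let each check keep just one uniformly chosen edge. With $\epsilon'=\epsilon(k-1)/k$, the thinned graph has
\[
P_1(u)=(1-\epsilon)u^k+\epsilon u,\qquad P_2(u)=\sum_dp_d\big(\epsilon'+(1-\epsilon')u\big)^d,
\]
and $P_1'(1)/P_2'(1)=\rho$.

First take $\epsilon=0$ and $\mu=\mu_k$. Then $F(0)=F(1)=0$, and
\[
\psi(t)=\frac{1-e^{-\mu t}}{1-e^{-\mu}},\qquad F'(t)=k\psi'(t)\big(\psi(t)^{k-1}-t\big).
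\]
The logarithmic derivative of $\psi^{k-1}/t$ is $t^{-1}[(k-1)\mu t/(e^{\mu t}-1)-1]$. It changes sign exactly once, because $\kappa<1<k-1$. So $\psi^{k-1}/t$ rises from $0$ and then falls to $1$, and $F$ decreases and then increases. Also $F'(0)=F'(1)=0$, $F''(0)=-k\psi'(0)<0$ and $F''(1)=k\psi'(1)(\kappa-1)<0$. Thus $F(t)\le-t^2(1-t)^2/C$.

For $\epsilon>0$, still at $\mu_k$, we have $F(0)=0$. Since $P_2'(0)=O(\epsilon)$ and $P_2(0)=O(\epsilon^2)$, expansion also gives $F(1)=O(\epsilon^2)$. As $F$ is smooth in $(t,\epsilon,\mu)$, it follows for $\mu\le\mu_k+\epsilon^2$ that
\[
F(t)\le-t^2(1-t)^2/C+C\epsilon t(1-t)+C\epsilon^2=O(\epsilon^2).
\]

Let $\theta_j$ be the probability, given $G$, that $j$ lies in a chosen maximum matching of the thinned graph. Since $M\le N+o(N)$, these weights satisfy~\eqref{balance}. Also $\theta_j\le1-\epsilon'\le1-\epsilon/k$. If a check keeps only $j$, then it either uses $j$ or is unmatched. So $\sum_j(\epsilon/k-\theta_j)_+\le C\epsilon^2N$, and we may raise every weight to at least $\epsilon/k$.

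Finally, consider the martingale $\theta^{(r)}=\E[\theta\mid\chi_r]$. Some $r\le r_1$ has $\|\theta^{(r+2)}-\theta^{(r)}\|\le\epsilon^2$. Since $\chi_{r+2}$ refines both $\chi_r^V$ and $\chi_r^A$, the weights $\theta^{(r)}$ are within $\epsilon^2$ of both $\E[\theta\mid\chi_r^V]$ and $\E[\theta\mid\chi_r^A]$. These two operations average the sums at bits and at checks, respectively. By Jensen's inequality, $\theta^{(r)}$ satisfies~\eqref{balance}.
\end{proof}

\subsection{Distant solutions}

Choose $d_0$, depending only on $k$, so that the bits of degree above $d_0$ carry at most $a_0N/2$ edges. Put $\delta=a_0/(8kd_0^2)$.

\begin{lemma}\label{dichotomy}
There is $\epsilon>0$, depending only on $k$, with the following property. Suppose that $\mu\le\mu_k+\epsilon^2$, $0<\lambda_0\le\frac18$ and $H(4\lambda_0)\le\epsilon^2$. Fix $r_2\ge r_1$. Whp there is a family $\mathcal F$ of $e^{o(N)}$ words such that, whenever $zG=e+e'$ and $|e|,|e'|\le2\lambda_0N$, one of the following holds:
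\begin{itemize}
\item[(i)] $z$ is within distance $k\delta N/2$ of $\mathcal F$;
\item[(ii)] $Q(\chi_r^{e,e'},z)\le\delta$ for all $r_1\le r\le r_2$.
\end{itemize}
\end{lemma}

\begin{proof}
There are at most $e^{2H(2\lambda_0)N}$ pairs $e,e'$. By Lemma~\ref{moment}, whp $\Lambda(\chi,z)\ge-3\epsilon^2N$ for every $z$, for $\chi=\chi_{r_1}$ and for all the colorings in (ii).

Fix one such coloring. The mean of $t_a$ over the checks is at most $4\lambda_0$. Average~\eqref{check} with the weights of Lemma~\ref{matching}. Since $\theta$ is constant on colors,
\begin{align*}
\sum_j\theta_jh(\hat b_j)&=\sum_j\theta_j\big[h(B_j)-\KL(\hat b_j\|B_j)\big],\\
\sum_j\theta_jh(B_j)&=\sum_j\theta_j\big[h(b_j)+\KL(b_j\|B_j)\big].
\end{align*}
Using~\eqref{balance}, the bound $\mathcal C_a\le k$ and the concavity of $H$, we obtain
\[
-\Lambda\ge\sum_j\Big[\theta_j\KL(b_j\|B_j)+(1-\theta_j)\KL(\hat b_j\|B_j)+\frac{\theta_j}2(\hat b_j-\tilde b_j)^2\Big]-C\epsilon^2N .
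\]
Both $\theta_j$ and $1-\theta_j$ are at least $\epsilon/k$. Pinsker's inequality therefore gives
\begin{equation}\label{close}
\|b-B\|^2+\|\hat b-B\|^2+\|\hat b-\tilde b\|^2\le C\epsilon ,
\end{equation}
where $C$ does not depend on the depth or on $K$.

Suppose that $k\ge3$ numbers in $[-1,1]$ each equal the product of the others. By considering the largest modulus, they are all zero or all of modulus one. By compactness and~\eqref{close}, at all but a small fraction of the checks the values $|b_v|$ are all near $0$ or all near $1$. The errors here vanish with $\epsilon$. Apply Lemma~\ref{graph}(c) to $U=\{v:|b_v|>1/2\}$. For small $\epsilon$, it follows that
\[
Q\le\delta\quad\text{or}\quad Q\ge1-\delta .
\]

Refinement cannot carry $Q$ across this gap. By~\eqref{close}, each of the operations $V$ and $A$ increases $Q$ by at most $C\epsilon$. Now consider appending $(e_a,e'_a)$ to a color in which a fraction $t$ of the edges meet $e\cup e'$. On the remaining edges, $B$ changes by at most $2t$. So this step increases $Q$ by at most $32\lambda_0$. Hence, for small $\epsilon$, the bound $Q(\chi_{r_1},z)\le\delta$ implies (ii).

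Otherwise $\|b\|^2\ge1-\delta$ for $\chi_{r_1}$. Then $\sigma_v$ differs from the sign of $b_v$ on at most $k\delta N/2$ bits. So (i) holds, with $\mathcal F$ the set of words that depend only on the multiset of $\chi_{r_1}$-colors at each bit.
\end{proof}

In case (ii) we can recover the exact exponent, with no error depending on $\epsilon$.

\begin{lemma}\label{far}
Given $\tau>0$ and $r'\ge r_1$, take $r_2$ large enough. Whp, every solution in case (ii) has $\Lambda(\chi_r^{e,e'},z)\le-(\Gamma-\tau)N$ for some $r\in[r',r_2]$.
\end{lemma}

\begin{proof}
Put $I(b)=\ln2-h(b)\ge b^2/2$. The colors now determine the parity at each check, so $t_a\in\{0,1\}$. The relative entropy at $a$ in $\Lambda$ is at least $h(\hat b_j)$ for every $j\in a$, by~\eqref{check}. It is also at least $-\ln[(1+\prod_j|B_j|)/2]$, because $\pi_a$ is supported on one parity. Hence
\[
\Lambda\le(M-N)\ln2-\sum_vI(b_v)+\sum_a\min\Big\{\prod_{j\in a}|B_j|,\ \min_{j\in a}I(\hat b_j)\Big\}.
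\]
Since $Q$ is nondecreasing and bounded, we can choose $r\in[r',r_2-2]$ so that its increment from $r$ to $r+2$ is as small as we wish. By uniform continuity, we may then replace $B$ and $\hat b$ by $b$ in the last sum, at a cost of at most $\tau N/2$. It remains to bound the resulting sum by $\sum_vI(b_v)$.

Call a check \emph{bad} if it has a neighbor with degree above $d_0$ or with $|b_v|>1/(2d_0)$. Since $\|b\|^2\le\delta$, there are at most $a_0N$ bad checks. By Lemma~\ref{graph}(b),
\[
\sum_{a\text{ bad}}\min_{v\sim a}I(b_v)=\int_0^\infty\#\{a\text{ bad}:I(b_v)>t\text{ for all }v\sim a\}\,dt\le\frac23\sum_vI(b_v).
\]
At any other check, $\prod_j|b_j|\le k^{-1}\sum_j|b_j|^k\le(2kd_0)^{-1}\sum_jb_j^2$. These checks contribute at most $(2k)^{-1}\sum_vb_v^2\le\frac13\sum_vI(b_v)$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Take $\epsilon$ from Lemma~\ref{dichotomy}. Choose $\lambda_0\le\lambda_1$ as that lemma requires, and so that $w(\lambda)\ge\gamma\lambda/2$ for $\lambda\le\lambda_0$. The function
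\[
S(\lambda)=\phi(\lambda)+w(\lambda)\ln(1/\lambda)
\]
is continuous, vanishes at $0$, and is at least $\gamma\lambda/2$. Choose $\mu_k^+\le\mu_k+\epsilon^2$ so that $0<\Gamma<\gamma\lambda_0/2$ on $(\mu_k,\mu_k^+)$. For $\mu$ in this interval, there is $\lambda_*\in(0,\lambda_0)$ with $S(\lambda_*)=\Gamma$. By~\eqref{pressure},
\[
w_*:=w(\lambda_*)=\Phi(\lambda_*)/\ln\lambda_*>0 .
\]
In view of~\eqref{converse}, it suffices to show that $D_n\le\beta w_*+o(1)$ whp.

Fix a small $\tau>0$. Below, $\tau'$ denotes quantities that tend to zero with $\tau$ for fixed $\mu$. Take $s$ large and then $K$ large. Since $\phi$ is differentiable, Lemma~\ref{count} at points on either side of $\lambda_*$ and Chernoff's bound show that the Gibbs law at $\lambda_*$ concentrates on weights in $(w_*\pm\tau)N$. So whp there is a set $\mathcal S=\mathcal S(G)$ of admissible patterns, all of one such weight and all with the property in Lemma~\ref{near}, such that
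\[
e^{(\Gamma-\tau')N}\le|\mathcal S|\le e^{(\Gamma+\tau')N}.
\]
Choose $r'$ much larger than $r_1$, $s$ and the radius in Lemma~\ref{count}. Then choose $r_2$ from Lemma~\ref{far}. Call $G$ \emph{good} if it is tree-like, has local statistics within $o(1)$ of those of $T$, and satisfies all the whp conclusions above. Let $\mathcal T$ count the triples $(e,e',z)$ with $e,e'\in\mathcal S$ and $zG=e+e'$.

\emph{Triples in case (i).} Fix $e$ and a member of $\mathcal F$. Two solutions $(e_1,z_1)$ and $(e_2,z_2)$ near that member satisfy $e_1+e_2=(z_1+z_2)G$, with $|z_1+z_2|\le k\delta N\le a_0N$. By Lemma~\ref{near}, $|z_1+z_2|\le2\tau N$. So there are at most $|\mathcal S||\mathcal F|e^{\tau'N}$ such triples.

\emph{Triples in case (ii).} For fixed $e,e'$ and $r\in[r',r_2]$, call a class of $\chi_r^{e,e'}$ \emph{relevant} if it contains a good graph $G$ with $e,e'\in\mathcal S(G)$. By Lemmas~\ref{moment} and~\ref{far}, the expected number of these triples on good graphs is at most
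\begin{equation}\label{annealed}
e^{-(\Gamma-\tau)N+o(N)}\sum_{r=r'}^{r_2}\E\,\#\{(e,e'):\text{the class of }G'\text{ is relevant}\},
\end{equation}
where $G'$ is a uniform pairing.

Pairings that are not tree-like contribute at most $4^N\cdot4^{-N}=1$ to each expectation. Now suppose that $G'$ is tree-like and shares its class with a good $G$ as above. The colors determine every acyclic neighborhood of the radii we need, including its labels and the values of $e$ and $e'$. So these neighborhoods agree in $G$ and $G'$ at all but $o(N)$ checks.

This has two consequences. First, Lemma~\ref{count} applies to $G'$. Second, $e$ and $e'$ become admissible in $G'$ once those $o(N)$ checks are removed from them. Indeed, an improving set would have a remaining element of the pattern on its boundary, and could then be transported to $G$. The number of pairs counted for $G'$ is therefore at most
\[
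e^{o(N)}\big(Z_{G'}(\lambda_*)\,\lambda_*^{-(w_*+\tau)N}\big)^2\le e^{(2\Gamma+\tau')N}.
\]
Thus~\eqref{annealed} is at most $e^{(\Gamma+\tau')N}$. Combining the two cases with Markov's inequality, whp $\mathcal T\le e^{(\Gamma+\tau')N}$.

\emph{Covering.} By the Cauchy--Schwarz inequality, the number of distinct words $e+zG$ with $e\in\mathcal S$ is at least
\[
2^M|\mathcal S|^2/\mathcal T\ge2^Ne^{-\tau'N}.
\]
All of them lie within distance $(w_*+\tau)N$ of the code. Distance to the code is a $1$-Lipschitz function of the source word. By the bounded differences inequality, it is whp at most $(w_*+\tau+\sqrt{\tau'})N$. Letting $\tau\to0$ proves~\eqref{formula}.

Finally, the triples with $e=e'$ show that $G$ has at most $\mathcal T/|\mathcal S|\le e^{\tau'N}$ words in its kernel. So the core has rank $M-o(N)$. Each deleted check adds one to the rank, for a total of $n-N+M-o(n)$. \qed

\subsection{Proof of Corollary~\ref{cor}}

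As $\mu\downarrow\mu_k$, we have $\Gamma\to0$, and hence $\lambda_*\to0$. Lemma~\ref{tree} gives $\phi(\lambda_*)=(1+o(1))w_*$ and $\ln(1/\lambda_*)=\ln(\gamma/w_*)+o(1)$. With $D=\beta w_*$, the equation $S(\lambda_*)=\Gamma$ becomes
\[
\beta(1-\rho)\ln2=D\ln\frac{\beta\gamma}D+D+o(D).
\]
Comparing this with $H(D)=D\ln(1/D)+D+o(D)$ proves the second claim. For the first, note that
\[
\frac{\beta(1-\rho)}R=\frac{\mu(1-e^{-\mu})}k-\big(1-e^{-\mu}-\mu e^{-\mu}\big).
\]
This vanishes at $\mu_k$, and its derivative with respect to $1/R$ is $\beta$. Hence $\beta(1-\rho)\sim\beta(1-R/R_k)$. \qed

\section{Discussion}\label{discussion}

In the range of Theorem~\ref{main}, the proof attributes the whole gap between an LDGM code's true rate and the Shannon bound to its short codewords. Once their effect on the error patterns has been counted, the code distributes the remaining patterns among its cosets as evenly as a random code would, to exponential order. This makes quantitative the motivation for the LDPC precode in~\cite{MW}, which removes such codewords.

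Closeness to the threshold enters twice. Lemma~\ref{weak} needs sparse errors, and Lemma~\ref{dichotomy} needs a core with nearly as many bits as checks. The interval obtained is likely to be much shorter than the true range of the formula. Extending~\eqref{formula} to the instability predicted in~\cite{MRT} remains open. Our results concern optimal encoding, and they give no efficient encoder.

\end{document}
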